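\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{xcolor,booktabs,enumitem}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\arc}{\texttt{\textbf{ARC-Top}}-$K$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tn}[1]{\|#1\|_T}
\newcommand{\shade}[1]{\begin{center}\setlength\fboxsep{3pt}%
\colorbox{gray!20}{\parbox{\dimexpr\linewidth-2\fboxsep\relax}{#1}}\end{center}}
\allowdisplaybreaks

\begin{document}

\title{A Short Convergence Proof for EF21M with the All-Reduce Compatible \texttt{Top}-$K$ Compressor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Error feedback with momentum (EF21M) allows distributed training to use biased compressors. Chen et al.\ recently combined it with their \arc\ compressor and obtained a nonconvex convergence rate with linear speedup. We give a short, self-contained proof of their theorem. We measure all errors in one norm on the whole trajectory, in which the momentum error and the compression error obey the same scalar inequality. The result has explicit constants and covers every contraction factor $\alpha$ and every step size admitted by the original argument. We also prove directly that \arc\ is contractive. When $K$ of $m$ rows are kept, the factor has order $K/m$ once the sketch has about $\ln(m/K)$ columns. For a sketch of fixed size, the value $\alpha=K/m$ claimed in the original paper is incorrect, and we show that the convergence bound itself fails with that value.
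\end{abstract}

\section{Introduction}
In data-parallel and federated training, $N$ nodes with their own data distributions $\mathcal D_i$ jointly solve
\begin{align*}
\min_{\bm x\in\R^d} f(\bm x)\coloneqq\frac1N\sum_{i=1}^N f_i(\bm x),\quad
f_i(\bm x)\coloneqq\E_{\bm\xi\sim\mathcal D_i}F_i(\bm x,\bm\xi),
\end{align*}
where $f$ is smooth but need not be convex. Exchanging full gradients is expensive. The \arc\ compressor of Chen, Ma, Li, He, Dong and Yuan~\cite{arc} views a gradient as a matrix with $m$ rows and uses a Gaussian sketch with $r$ columns to choose $K$ rows, which all nodes then transmit.

Their main result \cite[Theorem~1]{arc} concerns EF21M~\cite{ef21m} with this compressor. For step size $\gamma$, momentum $\eta$, initial batch size $B$ and contraction factor $\alpha$, it bounds $\frac1T\sum_{t<T}\E\|\nabla f(\bm x_t)\|^2$ by
\begin{align}\label{eq:old1}
\mathcal O\Big(\frac{\delta_0}{\gamma T}+\frac{\sigma^2}{N}\Big[\frac{\eta^3}{\alpha^2}+\frac{\eta^2}{\alpha}+\eta+\frac{\eta}{\alpha^2BT}+\frac1{\eta BT}\Big]\Big)
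\end{align}
and, after tuning $\gamma$, $\eta$ and $B$, by
\begin{align}
\mathcal O\Big(&\Big(\frac{L\delta_0\sigma^2}{NT}\Big)^{1/2}
+\Big(\frac{L\delta_0\sigma}{\alpha^{1/2}N^{1/2}T}\Big)^{2/3}\nonumber\\
&+\Big(\frac{L\delta_0\sigma^{2/3}}{\alpha^{2/3}N^{1/3}T}\Big)^{3/4}
+\frac{L\delta_0}{\alpha T}\Big).\label{eq:old2}
\end{align}
Here $L$ is the smoothness constant, $\sigma^2$ bounds the gradient variance, and $\delta_0\coloneqq f(\bm x_0)-\inf f$.

\subsection{Limitations of the Existing Analysis}
The proof in \cite{arc} uses three per-iteration lemmas. Two are quoted from \cite{ef21m}, and the proof of the third is omitted. The lemmas are summed and substituted into one another, and the parameters are then tuned under five side conditions. Contraction of the compressor is derived from a further lemma, taken from \cite{greedy}, on the probabilities with which rows are selected. This leads us to ask:
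\shade{\textit{\textbf{(Question)} Do \eqref{eq:old1} and \eqref{eq:old2} have a \textbf{short and complete} proof that starts from the definition of the compressor?}}

\subsection{Main Results}
We give such a proof in Sections~\ref{sec:contraction} and~\ref{sec:convergence}. It simplifies three steps, as summarized in Table~\ref{tab:cmp}.
\begin{itemize}[leftmargin=1em]
\item \textbf{One inequality for both errors.} We average over time before estimating anything. The triangle inequality then takes the place of the two error recursions and their weighted Young inequalities. Each error satisfies $a^2\le(1-\theta)^2(a+b)^2+\nu^2$, which we solve by factoring a difference of squares.
\item \textbf{Explicit tuning.} The five noise terms of \eqref{eq:old1} appear as a single product. One substitution gives \eqref{eq:old2} without its two middle terms.
\item \textbf{Contraction by truncation.} The selected rows carry at least a fraction $K/m$ of the sketched energy. One truncation transfers this to the true energy, with no comparison of selection probabilities.
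\end{itemize}

\begin{table}[t]
\centering
\caption{\small Ingredients of the two proofs.}\label{tab:cmp}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lp{3.3cm}p{2.9cm}@{}}
\toprule
\textbf{Step} & \textbf{Chen et al.~\cite{arc}} & \textbf{This paper}\\
\midrule
Contraction & cited monotonicity lemma, Chebyshev's sum inequality & one truncation\\
Error bounds & two recursion lemmas, summed and combined & one scalar inequality, used twice\\
Tuning & five side conditions & one substitution\\
\bottomrule
\end{tabular}
\end{table}

Two points in the statement of \cite{arc} need correction. First, it prints only the condition $\gamma\le1/(4L)$, while its proof restricts $\gamma$ further. We state an explicit range that contains the one that proof needs. Second, $\alpha$ must be a valid contraction factor, and the value $K/m$ in \cite[Proposition~2]{arc} is not one in general. We prove the theorem for every valid $\alpha$. In particular, \eqref{eq:old1} and \eqref{eq:old2} hold with $\alpha=K/m$ when $r\ge\ln(3m/K)$, which includes the setting $K/m\approx0.2$, $r=4$ of the experiments in \cite{arc}. For smaller $r$ our factor is below $K/m$ by a logarithm. Section~\ref{sec:further} shows that the theorem is false if either correction is dropped. The counterexamples play no part in the convergence proof.

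\noindent\textbf{Notation.} We identify $\R^d$ with $\R^{m\times n}$, write $\|\cdot\|$ for the Euclidean norm, and put $\mu\coloneqq K/m$ and $z_+\coloneqq\max\{z,0\}$. For a random sequence $\bm y=(\bm y_0,\dots,\bm y_{T-1})$, let
\[
\tn{\bm y}\coloneqq\Big(\frac1T\sum_{t=0}^{T-1}\E\|\bm y_t\|^2\Big)^{1/2}.
\]
This is an $L^2$ norm, and it does not increase when $\bm y$ is delayed to $(\bm 0,\bm y_0,\dots,\bm y_{T-2})$. Inside this norm, $\nabla f$ denotes the sequence $\nabla f(\bm x_t)$.

\section{Related Works}
\noindent\textbf{Error Feedback.} EF21 is due to Richt\'arik, Sokolov and Fatkhullin~\cite{ef21}, and EF21M to Fatkhullin, Tyurin and Richt\'arik~\cite{ef21m}. The Lyapunov analysis in \cite{ef21m} and its adaptation in \cite{arc} are the closest earlier proofs. We keep their splitting of the error into a momentum part and a compression part, and the observation of \cite{arc} that the node averages follow a single-node recursion. For one node, a two-term rate like ours is already stated in \cite[Theorem~2]{ef21m}. The descent inequality we use is that of \cite[Lemma~2]{page}. Tight Lyapunov analyses of error feedback without momentum appear in \cite{tight1,tight2}.

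\noindent\textbf{Norms on Trajectories.} Bounding a feedback loop through norms of entire signals is the small-gain method of control theory~\cite{zames}. It has been applied to gradient tracking by Nedi\'c, Olshevsky and Shi~\cite{diging} and to inexact gradient oracles by Han~\cite{han}, in both cases to prove linear convergence on deterministic problems. We borrow this viewpoint, and keep the noise under the square so that its orthogonality is not lost. Unsquared error norms are also used to analyze normalized momentum methods~\cite{cm,norm}.

\noindent\textbf{Sparsification.} The usual contraction proof for \texttt{Top}-$K$ notes that the $K$ largest of $m$ nonnegative numbers carry at least a fraction $K/m$ of their sum~\cite{stich}. We combine this fact with a standard exponential-moment bound.

\section{Limitations of the Shared Sketch}\label{sec:sketch}
\noindent\textbf{Contractive Compressor.} We use the standard notion.
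\begin{definition}
A number $\alpha\in(0,1]$ is a \emph{contraction factor} of a random map $\cC$ if $\E\|\cC(\bm G)-\bm G\|^2\le(1-\alpha)\|\bm G\|^2$ for every fixed $\bm G$.
\end{definition}

\noindent\textbf{The Compressor of \cite{arc}.} Let the nodes hold $\bm G^{(1)},\dots,\bm G^{(N)}\in\R^{m\times n}$, with average $\bm G$. They draw a common $\bm V\in\R^{n\times r}$ with independent standard Gaussian entries and average the sketches $\bm G^{(i)}\bm V$. Row $j$ receives the score $\|\bm G_{j,:}\bm V\|^2/r$. Let $\mathcal I$ index the $K$ largest scores, with ties broken by any rule. The output $\cC_{\mathsf{local}}(\bm G^{(i)})$ keeps the rows in $\mathcal I$ and sets the others to zero. Since $\mathcal I$ is computed from $\bm G\bm V$, the average output is
\begin{align}\label{eq:commute}
\frac1N\sum_{i=1}^N\cC_{\mathsf{local}}(\bm G^{(i)})=\cC(\bm G),
\end{align}
where $\cC(\bm G)$ is $\bm G$ with the rows outside $\mathcal I$ set to zero.

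\noindent\textbf{Dependence of the Scores.} The argument for $\alpha=K/m$ in \cite{arc} needs a longer row to be selected at least as often as a shorter one. This can fail, because all scores use the same $\bm V$.
\shade{\begin{proposition}\label{prop:small}
For $m=3$, $n=2$ and $K=r=1$, the number $K/m$ is not a contraction factor of $\cC$.
\end{proposition}}
\begin{proof}
Let $\bm G$ have rows $(\sqrt2,0)$, $(\sqrt2,0)$ and $(0,1)$. By rotation invariance, the last row is selected with probability $q=\frac2\pi\arctan\frac1{\sqrt2}>\frac13$. Hence $\E\|\cC(\bm G)-\bm G\|^2=3+q>\frac{10}3=\frac23\|\bm G\|^2$.
\end{proof}

\section{Contraction of ARC-Top-$K$}\label{sec:contraction}
The next argument uses only the law of each individual score, so their dependence is harmless.
\shade{\begin{proposition}\label{prop:contraction}
The map $\cC$ has contraction factor
\[
\alpha_*\coloneqq\frac{\mu}{4+(8/r)\ln(3/\mu)}.
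\]
In particular, $\alpha_*\ge\mu/12$ whenever $r\ge\ln(3/\mu)$.
\end{proposition}}
\begin{proof}
Scale $\bm G\ne\bm 0$ so that the numbers $w_j\coloneqq\|\bm G_{j,:}\|^2$ sum to one. The scores can be written as $w_jY_j$ with $rY_j\sim\chi^2_r$. Thus $\E Y_j=1$ and $\E e^{rY_j/4}=2^{r/2}\le e^{r/2}$. Put $\lambda\coloneqq2+(4/r)\ln(3/\mu)$. Applying $z_+\le e^{z-1}$ to $z=r(Y_j-\lambda)/4$ gives $\E(Y_j-\lambda)_+\le4\mu/(3er)\le\mu/2$. Since $\mathcal I$ holds the $K$ largest scores,
\[
\mu\sum_{j}w_jY_j\le\sum_{j\in\mathcal I}w_jY_j\le\lambda\sum_{j\in\mathcal I}w_j+\sum_jw_j(Y_j-\lambda)_+.
\]
Taking expectations yields $\E\sum_{j\in\mathcal I}w_j\ge\mu/(2\lambda)=\alpha_*$. Finally, $\|\cC(\bm G)-\bm G\|^2=1-\sum_{j\in\mathcal I}w_j$.
\end{proof}

\section{Convergence of EF21M using ARC-Top-$K$}\label{sec:convergence}
Fix $\bm x_0$, and let $\bm g_0^{(i)}=\bm h_0^{(i)}$ be the average of $B$ stochastic gradients of $f_i$ at $\bm x_0$. For $t\ge1$, EF21M computes
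\begin{align*}
\bm x_t&=\bm x_{t-1}-\frac\gamma N\sum_{i=1}^N\bm g_{t-1}^{(i)},\\
\bm h_t^{(i)}&=(1-\eta)\bm h_{t-1}^{(i)}+\eta\nabla F_i(\bm x_t,\bm\xi_t^{(i)}),\\
\bm g_t^{(i)}&=\bm g_{t-1}^{(i)}+\cC_{\mathsf{local}}(\bm h_t^{(i)}-\bm g_{t-1}^{(i)}),
\end{align*}
where $\gamma>0$, $0<\eta\le1$, and all samples and sketches are drawn independently. The assumptions are those of \cite{arc}.

\begin{assumption}\label{as:smooth}
The function $f$ is bounded below, and $\nabla f$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:noise}
For all $i$ and $\bm x$, a sample $\bm\xi\sim\mathcal D_i$ satisfies $\E\nabla F_i(\bm x,\bm\xi)=\nabla f_i(\bm x)$ and $\E\|\nabla F_i(\bm x,\bm\xi)-\nabla f_i(\bm x)\|^2\le\sigma^2$.
\end{assumption}

By \eqref{eq:commute}, the node averages $\bm h_t$ and $\bm g_t$ satisfy $\bm x_t=\bm x_{t-1}-\gamma\bm g_{t-1}$ and
\begin{subequations}\label{eq:avg}
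\begin{align}
\bm h_t&=(1-\eta)\bm h_{t-1}+\eta(\nabla f(\bm x_t)+\bm\zeta_t),\label{eq:avgh}\\
\bm g_t&=\bm g_{t-1}+\cC(\bm h_t-\bm g_{t-1}).
\end{align}
\end{subequations}
Given everything drawn before iteration $t$, the averaged noise $\bm\zeta_t$ has mean zero and second moment at most $\sigma^2/N$. Also $\bm g_0=\bm h_0$ and $\E\|\bm h_0-\nabla f(\bm x_0)\|^2\le\sigma^2/(NB)$. By induction, all iterates are square integrable.

Let $\alpha$ be any contraction factor of $\cC$, for example $\alpha_*$, and set
\[
\tau\coloneqq\frac1\eta+\frac2\alpha,\qquad
\nu\coloneqq\frac{\sigma}{\sqrt N}\Big(\eta^2+\frac1{BT}\Big)^{1/2}.
\]
One may think of $\tau$ as the number of steps by which $\bm g_t$ lags behind the gradient: momentum contributes $1/\eta$ and compression contributes $2/\alpha$. Both contributions come from one fact about real numbers.

\begin{lemma}\label{lm:scalar}
Let $a,b,\nu\ge0$ and $0<\theta\le1$. If $a^2\le(1-\theta)^2(a+b)^2+\nu^2$, then $a+b\le b/\theta+\nu/\sqrt\theta$.
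\end{lemma}
\begin{proof}
Put $z\coloneqq a+b-b/\theta$, so that $z\le a$. If $z\le0$ we are done. Otherwise,
\begin{align*}
\nu^2&\ge a^2-(1-\theta)^2(a+b)^2\\
&=\theta z\,\big(a+(1-\theta)(a+b)\big)\ge\theta z^2.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lm:lag}
Under Assumptions~\ref{as:smooth} and~\ref{as:noise},
\[
\tn{\nabla f-\bm g}\le\tau\big(L\gamma\tn{\bm g}+\tfrac32\nu\sqrt\eta\big).
\]
\end{lemma}
\begin{proof}
Split the error into $\bm u_t\coloneqq\nabla f(\bm x_t)-\bm h_t$ and $\bm v_t\coloneqq\bm h_t-\bm g_t$. Let $\bm p_0\coloneqq\bm 0$ and $\bm p_t\coloneqq\nabla f(\bm x_t)-\bm h_{t-1}$ for $t\ge1$. Smoothness gives $\|\bm p_t-\bm u_{t-1}\|\le L\gamma\|\bm g_{t-1}\|$, so
\[
\tn{\bm p}\le A\coloneqq\tn{\bm u}+D,\quad\text{where } D\coloneqq L\gamma\tn{\bm g}.
\]
For $t\ge1$, \eqref{eq:avgh} gives
\[
\bm u_t=(1-\eta)\bm p_t-\eta\bm\zeta_t,\quad
\bm h_t-\bm g_{t-1}=\bm v_{t-1}+\eta\bm p_t+\eta\bm\zeta_t.
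\]
Here $\bm\zeta_t$ is orthogonal in $L^2$ to $\bm p_t$ and $\bm v_{t-1}$, which are fixed before iteration $t$. Moreover, $\bm v_t$ is the error made in compressing $\bm h_t-\bm g_{t-1}$ with a fresh sketch, and $1-\alpha\le(1-\alpha/2)^2$. Taking mean squares over $0\le t<T$, with $\E\|\bm u_0\|^2\le\sigma^2/(NB)$ and $\bm v_0=\bm 0$, we get
\begin{align*}
\tn{\bm u}^2&\le(1-\eta)^2(\tn{\bm u}+D)^2+\nu^2,\\
\tn{\bm v}^2&\le(1-\alpha/2)^2(\tn{\bm v}+\eta A)^2+\nu^2.
\end{align*}
By Lemma~\ref{lm:scalar}, $\eta A\le D+\nu\sqrt\eta$ and $\tn{\bm v}\le2\eta A/\alpha+\nu\sqrt{2/\alpha}$. Since $\tn{\bm u}\le A$,
\[
\tn{\bm u}+\tn{\bm v}\le\tau(D+\nu\sqrt\eta)+\nu\sqrt{2/\alpha}.
\]
The claim follows because $\sqrt{2/\alpha}\le\tau\sqrt\eta/2$ by the AM--GM inequality.
\end{proof}

\shade{\begin{theorem}[Convergence of EF21M with \arc]\label{thm:main}
Let Assumptions~\ref{as:smooth} and~\ref{as:noise} hold, and let $\alpha$ be any contraction factor of $\cC$. For all $\eta\in(0,1]$, all integers $B,T\ge1$, and $0<\gamma\le1/(2L\tau)$,
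\begin{align}
&\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bm x_t)\|^2\nonumber\\
&\qquad\le\frac{2\delta_0}{\gamma T}+5\eta\tau^2\Big(\eta^2+\frac1{BT}\Big)\frac{\sigma^2}{N}.\label{eq:new1}
\end{align}
If $\delta_0>0$ and we choose
\[
\frac1\eta=\frac1\alpha+\sqrt{\frac{\sigma^2T}{NL\delta_0}},\quad
\gamma=\frac\eta{6L},\quad B\ge\frac{\sigma^2}{NL\delta_0},
\]
then
\begin{align}\label{eq:new2}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bm x_t)\|^2\le102\sqrt{\frac{L\delta_0\sigma^2}{NT}}+\frac{57L\delta_0}{\alpha T}.
\end{align}
\end{theorem}}

\begin{proof}
By smoothness,
\[
f(\bm x_{t+1})\le f(\bm x_t)-\gamma\langle\nabla f(\bm x_t),\bm g_t\rangle+\tfrac12L\gamma^2\|\bm g_t\|^2.
\]
Use $2\langle\bm a,\bm b\rangle=\|\bm a\|^2+\|\bm b\|^2-\|\bm a-\bm b\|^2$, take expectations, and telescope to obtain
\[
\tn{\nabla f}^2+(1-L\gamma)\tn{\bm g}^2\le\frac{2\delta_0}{\gamma T}+\tn{\nabla f-\bm g}^2.
\]
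By Lemma~\ref{lm:lag} and $L\gamma\tau\le\frac12$, the last term is at most $\frac12\tn{\bm g}^2+\frac92\eta\tau^2\nu^2$. Since $L\gamma\le\frac12$, the left side absorbs $\frac12\tn{\bm g}^2$. This proves \eqref{eq:new1}.

The stated parameters satisfy $\eta\le\alpha$. Hence $\tau\le3/\eta$, the step size is admissible, and the right side of \eqref{eq:new1} is at most
\[
\frac{12L\delta_0}{\eta T}+\frac{45\eta\sigma^2}{N}+\frac{45\sigma^2}{\eta NBT}
\le\frac{57L\delta_0}{\eta T}+\frac{45\eta\sigma^2}N.
\]
Substituting the value of $1/\eta$ and using $\eta\sigma^2/N\le\sqrt{L\delta_0\sigma^2/(NT)}$ gives \eqref{eq:new2}.
\end{proof}

\noindent\textbf{Recovering the Original Bounds.} Since
\[
\eta^3\tau^2=\eta+\frac{4\eta^2}\alpha+\frac{4\eta^3}{\alpha^2},\qquad
\eta\tau^2\le\frac2\eta+\frac{8\eta}{\alpha^2},
\]
inequality \eqref{eq:new1} gives \eqref{eq:old1} term by term. Inequality \eqref{eq:new2} consists of the first and last terms of \eqref{eq:old2}. The two middle terms of \eqref{eq:old2} are weighted geometric means of these, so they are redundant. The first term dominates once $T\ge NL\delta_0/(\alpha^2\sigma^2)$, which is the transient complexity $\mathcal O(N/\sigma^2)$ reported in \cite{arc}.

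\noindent\textbf{Range of Step Sizes.} When the three summed inequalities in the proof in \cite{arc} are combined, the average of $\E\|\bm x_{t+1}-\bm x_t\|^2$ has coefficient
\[
L^2\Big(\frac6{\eta^2}+\frac{48}{\alpha^2}+\frac{16\eta^2}{\alpha^2}\Big)-\frac1{2\gamma^2}\ \ge\ 3L^2\tau^2-\frac1{2\gamma^2}.
\]
That proof discards this term, which requires $L\gamma\tau\le1/\sqrt6$. Theorem~\ref{thm:main} therefore covers every step size it admits.

\section{Further Study}\label{sec:further}
We now show that neither correction made in the introduction can be dropped. In the example below, many orthogonal rows draw independent scores and crowd out a group of parallel rows, which share a single draw.

\shade{\begin{proposition}\label{prop:fail}
Let $K=1$ and $\sigma=0$, and fix integers $r\ge1$ and $M\ge2$. For every sufficiently large $m$ divisible by $8$, there are a $1$-smooth $f$ on $\R^{m\times m}$ and a starting point with $0<\delta_0\le m$ such that, for $T=Mm$,
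\[
\tn{\nabla f}^2\ge m/16\quad\text{for all }\gamma>0,\ \eta\in(0,1].
\]
\end{proposition}}

With $\alpha=K/m$, bound \eqref{eq:old2} would be $\mathcal O(m/M)$ here. Since $M$ is arbitrary, it fails under every tuning, even if its constant depends on $r$. With $\gamma=1/(4L)$, bound \eqref{eq:old1} would be $\mathcal O(1/M)$ for any $\alpha$, so it fails as well.

\begin{proof}
Put $k=m/2$ and $\varepsilon=e^{-16M^2}$. Let $\phi(y)$ equal $-y^2/2$ for $|y|\le1$ and $(2-|y|)_+^2/2-1$ otherwise. Give every node the function
\[
f(\bm X)=\frac12\sum_{j\le k}X_{j1}^2+\sum_{j>k}\phi(X_{jj}).
\]
Start from $X_{j1}=1$ in the \emph{parallel} rows $j\le k$, from $X_{jj}=\varepsilon$ in the \emph{orthogonal} rows $j>k$, and from zero elsewhere. Then $0<\delta_0\le3k/2\le m$. Only one entry in each row moves; write $x_t,h_t,g_t$ for its values. A selection sets $g_t=h_t$. A parallel row not selected before time $t$ has gradient $1-\gamma t$.

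\emph{Case $\gamma T>16M^2$.} For $k/4<t\le k/2$ we have $\gamma t>2M$, and at least $k/2$ parallel rows are still unselected. Hence $\tn{\nabla f}^2\ge(k/4)(k/2)M^2/T\ge m/16$.

\emph{Case $\gamma T\le16M^2$.} Both $h_t$ and $g_t$ are convex combinations of the row's gradients up to time $t$. Thus $|x_t|\le(1+\gamma)^t|x_0|\le|x_0|/\varepsilon$ for $t\le T$. In a parallel row, the gradient therefore changes by at most $\gamma/\varepsilon$ per step. In an orthogonal row, induction gives $x_t\in[\varepsilon,1]$ and $g_t\le-\varepsilon$, so the gradient decreases by at least $\gamma\varepsilon$ per step. By \eqref{eq:avgh},
\[
\bm h_t-\bm h_{t-1}=\eta\sum_{s=1}^t(1-\eta)^{t-s}\big(\nabla f(\bm x_s)-\nabla f(\bm x_{s-1})\big).
\]
Let $b_t=\gamma(1-(1-\eta)^t)$, which is positive and nondecreasing for $t\ge1$. Then $|h_t-h_{t-1}|\le b_t/\varepsilon$ in parallel rows, and $h_{t-1}-h_t\ge\varepsilon b_t$ in orthogonal rows.

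Put $S_t=b_1+\dots+b_t$. The compressor input $|h_t-g_{t-1}|$ is at most $S_t/\varepsilon$ in each parallel row. At least $k/2$ orthogonal rows were not selected in the $k/2$ iterations preceding $t$. Their inputs include the last $\min\{t,k/2\}$ increments of $h$, so they are at least $\varepsilon S_t(k/2)/T=\varepsilon S_t/(4M)$. The variables $Z_j=\|\bm V_{j,:}\|^2$ of the fresh sketch are independent and $\chi^2_r$-distributed. Every parallel row is scored with $Z_1$, while orthogonal row $j$ is scored with $Z_j$. Given the past, a parallel row is thus selected at time $t$ with probability at most
\[
\pi_k\coloneqq\mathbb P\Big[Z_1\ge\frac{\varepsilon^4}{16M^2}\max_{2\le j\le k/2+1}Z_j\Big].
\]
This number does not depend on $t$, $\gamma$ or $\eta$. It tends to zero as $k\to\infty$, because the $\chi^2_r$ law has unbounded support.

Once $\pi_k\le1/(4M)$, the expected number of parallel rows not selected before time $T$ is at least $k-T\pi_k\ge k/2$. Minimizing over $\gamma$ shows that each such row contributes
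\[
\frac1T\sum_{t=0}^{T-1}(1-\gamma t)^2\ge1-\frac{3(T-1)}{2(2T-1)}\ge\frac14.
\]
Hence $\tn{\nabla f}^2\ge k/8=m/16$.
\end{proof}

\section{Conclusion}
In the trajectory norm, momentum and compression act as two lags that add up to $\tau=1/\eta+2/\alpha$. One scalar inequality bounds both, and the descent inequality absorbs them when $L\gamma\tau\le1/2$. Together with a truncation argument for contraction, this proves the convergence theorem of \cite{arc} for every valid contraction factor. A sketch with logarithmically many columns gives a factor of order $K/m$, while a sketch of fixed size does not.

\end{document}
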